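# The exact power of the selective test for biclusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Sun and Taylor gave an exact test for the significance of the largest average $k\times k$ submatrix of an $n\times n$ Gaussian matrix. They proved that it has full power when the signal exceeds $4\sqrt{2\log(n-k)/k}$. We determine the entire asymptotic power function of this test for every $k=o(n)$. The power rises from the nominal level to one along a Gaussian curve of width $1/k$, located at signal strength $(2+o(1))\sqrt{\log(n/k)/k}$. This threshold can lie far below that for exact recovery. We also prove a finite-sample error bound at the sharp constant. For $k\le n^{1/5-c}$, no valid test of any kind has a better power curve.

## 1 Introduction

Given a data matrix, a biclustering algorithm reports a set of rows and columns on which the entries look unusually large. A significance test for the reported submatrix must account for the search that produced it. Conditioning on the outcome of the search does this exactly. We ask how much power the conditioning costs.

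We work in the model
$$X=M+Z\in\mathbf R^{n\times n},\qquad M=\mu\, e_{I_0}e_{J_0}^T,\qquad \mu\ge0,\quad |I_0|=|J_0|=k\le n/2, \tag{1.1}$$
where $e_I$ is the indicator vector of $I$. The entries of $Z$ are independent centered normals of known variance, which we scale to one. The largest average submatrix (LAS) algorithm returns the $k\times k$ submatrix $\hat S$ with the largest sum. The hypothesis of interest is
$$H_0:\ \sum_{(i,j)\in\hat S}M_{ij}=0. \tag{1.2}$$

Lee, Sun and Taylor [16] construct a test of (1.2) whose level, conditionally on $\hat S$, is exactly $\alpha\in(0,1)$. Their Theorem 2.5 shows that its power tends to one if $\mu=C\sqrt{2\log(n-k)/k}$ with $C>4$.

Our main contribution replaces this sufficient condition by a formula for the power. Throughout, let
$$\theta=k\mu,\qquad L=\log(n/k),\qquad N=\binom nk^2,\qquad \tau=\sqrt{2\log N},$$
so that $4kL\le\tau^2\le4k(L+1)$. In section 2 we show that

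1. for every $k=o(n)$, the power is $\alpha+(1-\alpha)\Phi(\theta-\theta_{n,k})+o(1)$ uniformly in $\mu$, where $\theta_{n,k}\sim\tau$;
2. for all $n$ and $k$, the type II error is at most $10^4\alpha^{-1}e^{-x^2/12}$ when $\mu\sqrt k=2\sqrt L+x$ with $x\ge0$;
3. for $k\le n^{1/5-c}$, we have $\theta_{n,k}=\tau+o(1)$, and the curve is asymptotically optimal among all tests.

Section 3 treats arbitrary scan statistics. Section 4 finds the sharp threshold of the polynomial-time row/column sum test of [16]. The longer proofs are in the appendix.

### 1.1 Related work

The test rests on the polyhedral lemma of Lee, Sun, Sun and Taylor [15]. We know of no sharper analysis of its power than that of [16], which works at a signal strength where LAS recovers the planted submatrix exactly.

The neighboring problems have sharp first-order answers. Butucea and Ingster [3] found the detection boundary, and Butucea, Ingster and Suslina [4] found the exact recovery threshold. Hajek, Wu and Xu [12] treat approximate recovery in the symmetric model, and Corinzia et al. [7] study all-or-nothing behavior of maximum likelihood. Goswami and Mukherjee [11] obtain sharp detection risks off the boundary, and the limiting risk $1/2$ on it for fixed $k$. Bhamidi, Dey and Nobel [2] describe the maximum under pure noise.

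These results do not give the power of the selective test. That test compares the winner with its competitors, including those that differ from it in a single row, so a very large winner can still be declared insignificant.

The closest power calculation is by Taylor, Loftus and Tibshirani [18, §8.1]. For orthonormal designs, they show that the analogous conditional test attains the Bonferroni threshold against one-sparse alternatives. They also record a limiting power that is a fractional power of $\alpha$. Lemma 2.1(b) gives a formula of this kind under arbitrary correlations. Azaïs, Dalmao and De Castro [1] bound the power of a related test for spiked tensors. The curve $\alpha+(1-\alpha)\Phi(\cdot)$ is familiar from sparse sequence models [13, 14].

Our proofs borrow several techniques: union bounds organized by overlap [4, 12], a second moment bound boosted by concentration [10], and truncated likelihood ratios [3, 13]. We also use the principle that nearly extremal Gaussian maxima have vanishing fluctuations [5, 8]. We derive the version we need from Ehrhard's inequality [9], in the manner of [6, 17].

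## 2 A framework for evaluating the power of a selective test

We first relate the power to the amount of noise in the selected submatrix. Once this is done, the selection no longer has to be exactly correct.

### 2.1 Power and selection bias

For a set $S$ of entries, let $X_S$ be their sum divided by $k$, and define $M_S$ and $Z_S$ likewise. Let $\mathscr S$ be the family of $k\times k$ submatrices, and let $S_0=I_0\times J_0$. The scores $X_S$, $S\in\mathscr S$, have unit variance and correlations $q(S,S')=|S\cap S'|/k^2$. Put
$$T=X_{\hat S},\qquad \nu=M_{\hat S},\qquad W=T-\nu,\qquad V=\max_{S\ne\hat S}\frac{X_S-q(S,\hat S)T}{1-q(S,\hat S)}.$$
Then $kV$ is the truncation limit in [16, (2.9)]. With $\bar\Phi=1-\Phi$, the test of [16, Theorem 2.4] rejects when
$$\bar\Phi(T)/\bar\Phi(V)\le\alpha. \tag{2.1}$$

For fixed $S$, the residuals $X_{S'}-q(S',S)X_S$ are independent of $X_S$. The event $\hat S=S$ says that $X_S$ exceeds the function of these residuals that defines $V$. Hence, as in [15, 16],
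$$\text{given }(\nu,V),\quad T\text{ is }\mathcal N(\nu,1)\text{ conditioned to lie in }[V,\infty). \tag{2.2}$$

**Lemma 2.1.** *Let $(T,\nu,V)$ be any random variables satisfying (2.2), let $W=T-\nu$, and consider the test (2.1).*

*(a) Suppose $\nu\le\theta$ for a constant $\theta>0$, and $T$ is bounded below by a $\mathcal N(\theta,1)$ variable. Then*
$$\mathbf{Pr}(\text{accept})\le\frac1\alpha\Big(e^{-\theta^2/8}+\frac{2\,\mathbf EW}{\theta}\Big).$$

*(b) Along any sequence with $\nu\ge0$ and $T\to\infty$ in probability,*
$$\mathbf{Pr}(\text{reject})=\mathbf E\,\alpha^{(W/T)_+}+o(1).$$

*(c) If $\nu\to0$ in probability, then $\mathbf{Pr}(\text{reject})\to\alpha$.*

*Proof.* Let $a=\log(1/\alpha)$, and let $h=\varphi/\bar\Phi$ be the normal hazard rate. It satisfies $x_+\le h(x)\le x_++1$. The test rejects when $T\ge t$, where $\int_V^th=a$. Therefore
$$t\le\max(V,b)+a/b\qquad\text{for every }b>0. \tag{2.3}$$

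(a) Take $b=\theta/2$. If $V<\theta/2$, acceptance implies $T<\theta/2+2a/\theta$. By a Chernoff bound with parameter $\theta/2$, this has probability at most $e^{a-\theta^2/8}$.

If $V\ge\theta/2$, acceptance implies $T-V<2a/\theta$. The conditional density of $T-V$ at $y\ge0$ is
$$\frac{\varphi(V-\nu+y)}{\bar\Phi(V-\nu)}\le h(V-\nu)e^{y(\nu-V)}\le h(V-\nu)e^{y\theta/2}.$$
Its integral over $[0,2a/\theta]$ is at most $2h(V-\nu)/(\alpha\theta)$. Since $h(V-\nu)=\mathbf E[W\mid\nu,V]$, taking expectations proves (a).

(b) Let $m=\max(V,\nu)$. By (2.2), $\mathbf{Pr}(|T-m|>y)\le2e^{-y^2/2}$. Thus $m\to\infty$ in probability and $W/T=1-\nu/m+o_P(1)$. The conditional power is
$$\frac{\bar\Phi(t-\nu)}{\bar\Phi(V-\nu)}=\exp\Big(-\int_V^th(x-\nu)\,dx\Big).$$
Apply (2.3) with $b=m/2$. If $V\ge m/2$, then uniformly for $x\in[V,t]$,
$$\frac{h(x-\nu)}{h(x)}=\frac{(V-\nu)_+}{V}+O(1/m)=1-\frac\nu m+O(1/m).$$
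If $V<m/2$, then $\nu=m$ and the conditional power is at least $\Phi(m/2-2a/m)$. In both cases the conditional power is $\alpha^{1-\nu/m}+o_P(1)$. Bounded convergence proves (b).

(c) The conditional power equals $\alpha$ at $\nu=0$. Its derivative in $\nu$ is the conditional covariance of $T$ with an indicator. This is at most $1/2$ in absolute value, because a unit normal truncated to a half-line has variance at most one. ∎

### 2.2 Power at the sharp signal-to-noise ratio

Let $\Pi(\theta)$ be the rejection probability of the LAS test under (1.1). By symmetry, it does not depend on $S_0$. Our main result describes the whole function.

**Theorem 2.2.** *Let $n\to\infty$ and $1\le k=o(n)$. There are numbers $\theta_{n,k}=(1+o(1))\tau$, not depending on $\alpha$, such that*
$$\sup_{\theta\ge0}\big|\Pi(\theta)-\alpha-(1-\alpha)\Phi(\theta-\theta_{n,k})\big|\to0.$$
*If instead $k/n$ is bounded away from zero, then $\Pi(k\mu)\to1$ if and only if $\mu\sqrt k\to\infty$.*

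In the parametrization of [16], the critical constant for $k=o(n)$ is $C\sim\sqrt{2\log(n/k)/\log n}$, in place of $4$. For $k=n^\beta$ it equals $\sqrt{2(1-\beta)}$.

By [4, Proposition 2.1], $\mathbf{Pr}(\hat S=S_0)\to0$ when $0<\beta<1$ and $C<1+\sqrt\beta$. So for every $\beta>1/9$ there is a range of signals in which LAS almost never returns $S_0$, yet the test has full power.

The sharp constant is also attained non-asymptotically.

**Theorem 2.3.** *For all $1\le k\le n/2$ and $x\ge0$, if $\mu\sqrt k=2\sqrt{\log(n/k)}+x$, then*
$$\Pi(k\mu)\ge1-10^4\alpha^{-1}e^{-x^2/12}.$$

The finite-sample part of [16, Theorem 2.5] gives type II error at most $5/(n-k)$. It requires
$$\mu\sqrt k>4\sqrt{2\log(n-k)}+4\sqrt{2\log(2/\alpha)}.$$
Since $(4\sqrt2-2)^2/12>1.1$, Theorem 2.3 gives error $O(n^{-1.1})$ under this condition, uniformly in $k$ and $\alpha$. We have not optimized the factor $10^4$, and the earlier bound can be smaller for moderate $n$.

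Next we locate the center of the curve and compare with other tests. Any selection rule followed by any valid test of (1.2) rejects with probability at most $\alpha$ when $\mu=0$. Let $\Pi^*(\theta)$ be the largest power, averaged over $S_0\in\mathscr S$, among all tests with this property.

**Theorem 2.4.** *Fix $0<c<1/5$. If $k\le n^{1/5-c}$, then*
$$\theta_{n,k}=2\sqrt{\log\binom nk}+o(1)\qquad\text{and}\qquad\sup_{\theta\ge0}\big(\Pi^*(\theta)-\Pi(\theta)\big)\to0.$$
*The exponent in the first assertion is sharp: if $n^{1/5+c}\le k=o(n)$, then $\tau-\theta_{n,k}\to\infty$.*

For $k\le n^{1/5-c}$, exact conditional validity therefore costs no power asymptotically, even inside the critical window. The leading constant is optimal among all tests in the wider range $k\to\infty$, $k^3L=o(n^2)$. There, [3, Theorem 2.2] gives $\Pi^*(\theta)\to\alpha$ whenever $\limsup\theta/\tau<1$.

## 3 Arbitrary scan statistics

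Lemma 2.1 does not use the matrix structure. Let $(X_S)_{S\in\mathcal C}$ be a finite jointly Gaussian family with unit variances and pairwise correlations $q(S,S')<1$. Select the largest score and define $T,\nu,V$ as before. The derivation of (2.2) is unchanged, and $W\le\max_S(X_S-\mathbf EX_S)$. Lemma 2.1(a) gives the following.

**Corollary 3.1.** *Let $\theta=\max_S\mathbf EX_S>0$ and $w=\mathbf E\max_S(X_S-\mathbf EX_S)$. The test (2.1) accepts with probability at most $\alpha^{-1}(e^{-\theta^2/8}+2w/\theta)$.*

For submatrices, $w\le\tau$. The LAS test is thus consistent against every mean matrix with $\max_SM_S/\tau\to\infty$, however many biclusters it contains.

This condition cannot be weakened in general. Suppose all entries of $M$ equal $\theta/k$, and $k=o(n)$. Then $\nu=\theta$, and $W=\max_SZ_S=(1+o_P(1))\tau$ by Step 1 of Appendix C and the union bound. Lemma 2.1(b) gives power $\alpha^{\tau/(\tau+\theta)}+o(1)$. The sharp transition in Theorem 2.2 therefore depends on the signal being localized.

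## 4 Extension to the largest row/column sum test

A tractable alternative to LAS selects the $k$ rows and the $k$ columns with the largest sums [16, §4.2]. Fix $S=I\times J$. Adding a positive multiple of $e_Ie_J^T$ to $X$ raises the sums of the rows in $I$ and the columns in $J$, and changes no other sum. In this direction the selection event is a half-line. Hence (2.2) holds, and the test [16, (4.5)] has the form (2.1).

Theorem 4.1 of [16] gives full power when $\mu=Ck^{-1}\sqrt{n\log(n-k)}$ with $C>4$. Lemma 2.1 identifies the exact constant.

**Theorem 4.1.** *Fix $0<\beta<1$ and $C>0$. Let $k=\lfloor n^\beta\rfloor$ and $\mu=Ck^{-1}\sqrt{n\log n}$, and put*
$$C_*=\sqrt{2(1-\beta)}-\sqrt{\min\{2\beta,\ 1/2,\ 1-\beta\}}.$$
*The power of the largest row/column sum test tends to $1$ if $C>C_*$, and to $\alpha$ if $C<C_*$.*

For example, $C_*=1-1/\sqrt2\approx0.29$ when $k=\lfloor\sqrt n\rfloor$.

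## 5 Conclusion

The power of the selective test is governed by the share of the selected score that is due to noise. For LAS with $k=o(n)$, this share is close to either zero or one, which leads to the exact power curve. We have not determined how far beyond $k=n^{1/5}$ the whole curve remains optimal. Nor do we treat the greedy search of [16], whose selection event can truncate the score on both sides.

## Appendix

### A Counting submatrices by overlap

For $S\in\mathscr S$, write $q=q(S,S_0)$ and $d=1-q$. A *line* is a row or a column. *Shell $j$* consists of those $S$ that omit exactly $j$ of the $2k$ lines of $S_0$. Set $z=j/(2k)$. For $j\ge1$, set $u=\log(e/z)$, so that $zu\le1$.

If $S$ omits $r$ rows and $j-r$ columns, then $q=(1-r/k)(1-(j-r)/k)$. Hence, for $S\neq S_0$,
$$\sqrt q\le1-z,\qquad z(2-z)\le d\le2z,\qquad d\ge1/k. \tag{A.1}$$
The omitted lines can be chosen in at most $\binom{2k}j\le e^{ju}$ ways, and their replacements in at most $\binom{2n}j\le e^{j(L+u)}$ ways. Thus
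$$\text{shell }j\text{ has at most }e^{j(L+2u)}\text{ members, with at most }e^{ju}\text{ distinct sets }S\cap S_0. \tag{A.2}$$
Let $i=2k-j$ be the number of shared lines, so that $\sqrt q\le i/(2k)$. A uniformly random $S$ contains $i$ given lines with probability at most $e^{-Li}$. Therefore
$$\frac1N\sum_{S:\,i\ge1}e^{2Li/3}\le\sum_{i\ge1}\binom{2k}ie^{-Li/3}\le\exp(2ke^{-L/3})-1. \tag{A.3}$$

**Lemma A.1.** *Let $c_0=2+\sqrt2$. There is a function $\xi\ge0$ of $Z$, with $\mathbf{Pr}(\xi>y)\le e^{-y}$, such that every $S\ne S_0$ satisfies*
$$Z_S-Z_{S_0}\le d\sqrt k\,\Big(2\sqrt{\frac{L}{1+\sqrt q}}+c_0\sqrt v\Big),\qquad v=\log(1/d)+5+\xi.$$

*Proof.* Write $Z_S-Z_{S_0}=\sqrt d\,(Y_S^++Y_S^-)$, where $Y_S^+=Z_{S\setminus S_0}/\sqrt d$ and $Y_S^-=-Z_{S_0\setminus S}/\sqrt d$ are standard normal. Let $\xi$ be the least $y\ge0$ such that every $S\ne S_0$ satisfies
$$Y_S^+\le\sqrt{2j(L+2u+1)+2y},\qquad Y_S^-\le\sqrt{2j(u+1)+2y}.$$
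By (A.2) and $\bar\Phi(t)\le\frac12e^{-t^2/2}$, we have $\mathbf{Pr}(\xi>y)\le\sum_{j\ge1}e^{-j-y}\le e^{-y}$.

Put $\kappa=2j/(dk)=4z/d$. Since $dk\ge1$,
$$\frac{Z_S-Z_{S_0}}{d\sqrt k}\le\sqrt{\kappa L}+\sqrt{\kappa(2u+1)+2\xi}+\sqrt{\kappa(u+1)+2\xi}.$$
By (A.1), $\kappa\le4/(1+\sqrt q)$, which bounds the first term. Also $\kappa\le4/(2-z)\le2+2z$, so $\kappa\le4$ and $\kappa u\le2u+2$. Finally, $u\le\log(1/d)+2$. The last two radicands are therefore at most $4v$ and $2v$. ∎

We also need a lower bound on $T$. Sum each row of $X$ over $J_0$ and divide by $\sqrt k$. The results are independent, with law $\mathcal N(\mu\sqrt k,1)$ for rows in $I_0$ and $\mathcal N(0,1)$ for the others. Exchanging rows of $I_0$ that lie below a level $b$ for outside rows above $b+1$ gives
$$T\ge\theta+Z_{S_0}+\frac{\min(K_1,K_2)}{\sqrt k}, \tag{A.4}$$
where $K_1\sim\mathrm{Bin}(k,\Phi(b-\mu\sqrt k))$ and $K_2\sim\mathrm{Bin}(n-k,\bar\Phi(b+1))$.

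### B Proof of Theorem 2.3

The claim is trivial for $x<3$, so assume $x\ge3$. Suppose $\hat S\ne S_0$, and evaluate $d$ and $v$ at $\hat S$. Since $X_{\hat S}\ge X_{S_0}$, Lemma A.1 gives
$$d\sqrt k\,(2\sqrt L+x)=\theta d\le W-Z_{S_0}\le d\sqrt k\,(2\sqrt L+c_0\sqrt v).$$
Hence $v\ge x^2/c_0^2$ and $(W-Z_{S_0})/\theta\le d\,c_0\sqrt v/x$.

Let $\lambda=c_0^2/12<1$. Then $d\le d^\lambda=e^{\lambda(5+\xi-v)}$. The function $\sqrt v\,e^{-\lambda v}$ decreases for $v\ge1/(2\lambda)$, and $x^2/c_0^2>1/(2\lambda)$. It follows that
$$(W-Z_{S_0})/\theta\le e^{\lambda(5+\xi)}e^{-x^2/12}.$$
This also holds when $\hat S=S_0$. Taking expectations,
$$\frac{\mathbf EW}\theta\le\frac{e^{5\lambda}}{1-\lambda}\,e^{-x^2/12}\le4600\,e^{-x^2/12}.$$
Now apply Lemma 2.1(a), using $T\ge X_{S_0}$ and $\theta\ge x$. ∎

### C Proof of Theorem 2.2

First let $k=o(n)$, so that $L\to\infty$. Put $\delta=L^{-1/3}$ and $\epsilon=\sqrt\delta$, and note that $\delta\tau\ge2\sqrt k\,L^{1/6}$. Call $S$ *far* if $q\le\epsilon$ and *near* if $d\le\epsilon$. We use the same $Z$ for all $\theta$, so $X_S=\theta q+Z_S$.

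**Step 1: the noise maximum.** Let $Y=\#\{S:Z_S\ge\tau\}$. For large $n$, $\mathbf EY=N\bar\Phi(\tau)\ge1/(4\tau)$.

Two scores with correlation $q$ both exceed $\tau$ with probability at most $e^{-\tau^2/(1+q)}$, by the tail bound for their sum. By (A.2), shell $j$ has at most $e^{z\tau^2/2+4k}$ members. Moreover,
$$(1+z)(1+q)\le(1+z)\big(1+(1-z)^2\big)=2-z^2+z^3\le2.$$
Consequently,
$$\mathbf EY^2\le\sum_{j=0}^{2k}e^{\tau^2/2}\,e^{z\tau^2/2+4k}\,e^{-(1+z)\tau^2/2}=(2k+1)e^{4k}.$$
So $\mathbf{Pr}(\max_SZ_S\ge\tau)\ge(\mathbf EY)^2/\mathbf EY^2\ge e^{-D}$ with $D=O(k+\log L)$.

The maximum is a 1-Lipschitz function of $Z$, so Gaussian concentration gives $\mathbf E\max_SZ_S\ge\tau-\sqrt{2D}$. Since $\sqrt D=o(\delta\tau)$, concentration then gives $\max_SZ_S\ge(1-\delta)\tau$ with probability tending to one.

The maximizer of $Z_S$ is uniform on $\mathscr S$, so its expected overlap $q$ is $e^{-2L}=o(\epsilon)$. It is therefore far with probability tending to one.

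**Step 2: the winner is near or far.** We have $(1+\sqrt q)^{-1/2}\le1-\sqrt q/4$ and $d\sqrt v\le\sqrt{6+\xi}$. By Lemma A.1 and Step 1, there is an event of probability tending to one, not depending on $\theta$, on which
$$|Z_{S_0}|\le\delta\tau,\qquad\max_{S\text{ far}}Z_S\ge(1-\delta)\tau,\qquad Z_S\le\tau d\,(1-\sqrt q/4)+\delta\tau\ \text{ for all }S. \tag{C.1}$$
On this event, $T\ge\max(\theta,\tau)-\delta\tau$ for every $\theta\ge0$. Comparing with the last bound in (C.1), evaluated at $\hat S$, gives
$$(\theta-\tau)_+\,d+(\tau-\theta)_+\,q+\tau d\sqrt q/4\le2\delta\tau. \tag{C.2}$$
In particular $dq\le8\delta$. For large $n$, $\hat S$ is therefore near or far.

If $\hat S$ is far, then $0\le\nu/T\le\epsilon/(1-\delta)$. If it is near, then $(W/T)_+\le(\epsilon+\delta)/(1-\delta)$. Lemma 2.1(b), applied along an arbitrary sequence of signals, yields
$$\Pi(\theta)=\alpha+(1-\alpha)\mathbf{Pr}(\hat S\text{ near})+o(1)\quad\text{uniformly in }\theta\ge0. \tag{C.3}$$
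By (C.2), $\mathbf{Pr}(\hat S\text{ near})$ tends to zero uniformly for $\theta\le(1-\epsilon)\tau$, and to one uniformly for $\theta\ge(1+\epsilon)\tau$.

**Step 3: the far maximum has vanishing fluctuations.** Let $A(\theta)=\max_{S\text{ far}}X_S$, and let $m(\theta)$ be its median. Take $0\le\theta\le2\tau$.

Ehrhard's inequality [9] states that, for convex sets $K_0,K_1$ and $0<s<1$,
$$\Phi^{-1}\big(\mathbf{Pr}(Z\in(1-s)K_0+sK_1)\big)\ge(1-s)\Phi^{-1}\big(\mathbf{Pr}(Z\in K_0)\big)+s\,\Phi^{-1}\big(\mathbf{Pr}(Z\in K_1)\big).$$
Since $A(\theta)$ is convex in $Z$, the function $g(t)=\Phi^{-1}(\mathbf{Pr}(A(\theta)\le t))$ is concave. It is increasing and vanishes at $m(\theta)$. By (C.1), $m(\theta)\ge(1-\epsilon)\tau$.

At $t_*=(1+3\epsilon)\tau$, the union bound gives
$$\mathbf{Pr}(A(\theta)>t_*)\le N\bar\Phi((1+\epsilon)\tau)\le e^{-\epsilon\tau^2}.$$
As $\epsilon\tau^2\to\infty$, we get $g(t_*)\ge\sqrt\epsilon\,\tau$ for large $n$. The chord of $g$ from $m(\theta)$ to $t_*$ thus has slope at least $1/(4\sqrt\epsilon)$. By concavity and monotonicity, for each fixed $y>0$,
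$$\pm g(m(\theta)\pm y)\ge\min\{y/(4\sqrt\epsilon),\ \sqrt\epsilon\,\tau\}\to\infty.$$
Hence $A(\theta)=m(\theta)+o_P(1)$, uniformly in $\theta\in[0,2\tau]$.

**Step 4: the near maximum is asymptotically normal.** Let $B(\theta)=\max_{S\text{ near}}X_S$. Each difference $Z_S-Z_{S_0}$ is a linear form of norm $\sqrt{2d}$. So $B(\theta)-Z_{S_0}$ is $\sqrt{2\epsilon}$-Lipschitz in $Z$, and has variance at most $2\epsilon$ by the Gaussian Poincaré inequality.

Set $f(\theta)=\mathbf EB(\theta)-m(\theta)$. Then $B(\theta)-A(\theta)=f(\theta)+Z_{S_0}+o_P(1)$. By Step 2,
$$\mathbf{Pr}(\hat S\text{ near})=\Phi(f(\theta))+o(1)\quad\text{uniformly in }\theta\in[0,2\tau]. \tag{C.4}$$

The definition of $f$ makes sense for all real $\theta$. Difference quotients of $\mathbf EB$ lie in $[1-\epsilon,1]$, and those of $m$ lie in $[0,\epsilon]$. So those of $f$ lie in $[1-2\epsilon,1]$. Let $\theta_{n,k}$ be the unique zero of $f$. Then
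$$\sup_\theta|\Phi(f(\theta))-\Phi(\theta-\theta_{n,k})|=O(\epsilon).$$
The last statement of Step 2 and (C.4) force $|\theta_{n,k}-\tau|\le\epsilon\tau$ for large $n$. Now (C.3) and (C.4) prove the formula on $[0,2\tau]$. For $\theta>2\tau$, both $\Pi(\theta)$ and $\Phi(\theta-\theta_{n,k})$ tend to one uniformly.

**Step 5: proportional sizes.** Suppose $k/n$ is bounded away from zero. Then $L$ is bounded, and Theorem 2.3 shows that $\mu\sqrt k\to\infty$ suffices.

Suppose instead that $\mu\sqrt k$ is bounded along a subsequence. By (A.4) with $b=0$, there is $c_1>0$ such that $W\ge T-\theta\ge c_1\sqrt k$ with probability tending to one. Also $T\le\theta+\tau=O(\sqrt k)$ with probability tending to one, by the union bound. So $T\to\infty$ and $W/T$ stays bounded away from zero. By Lemma 2.1(b), the power stays bounded away from one. ∎

### D Proof of Theorem 2.4

**Step 1: an upper bound for all tests.** Assume $k\le n^{1/5-c}$, so that $k\le e^{(1/4-c)L}$. With $\gamma=1/8-c/4$,
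$$ke^{-L/3}\to0,\qquad kLe^{-\gamma L}=o(\tau). \tag{D.1}$$
Fix $y\in\mathbf R$ and $\eta>0$, and put $\theta=\tau+y$ and $b=\tau-\eta$. Write $\mathbf E_0$ for expectation under $\mu=0$, and $\mathbf E_1$ for expectation with the signal on $S_0$. The likelihood ratio for a signal on $S$ is $\Lambda_S=e^{\theta X_S-\theta^2/2}$.

For $S\ne S_0$, decompose
$$X_S=qX_{S_0}+\sqrt d\,(\zeta_S+Y_S),\qquad\zeta_S=\frac{X_{S\cap S_0}-qX_{S_0}}{\sqrt d},\qquad Y_S=\frac{X_{S\setminus S_0}}{\sqrt d}.$$
With the signal on $S_0$, the variables $X_{S_0}$, $\zeta_S$ and $Y_S$ are independent, with $\zeta_S\sim\mathcal N(0,q)$ and $Y_S\sim\mathcal N(0,1)$. On shell $j$, let $\rho=\sqrt{2j(u+\sqrt L)}$. Define
$$\Gamma_{S_0}=\{X_{S_0}\le b,\ \ \zeta_S\le\rho\text{ for all }S\ne S_0\},$$
and define $\Gamma_S$ for other $S$ by relabeling. The event $\Gamma_S$ depends only on the entries in $S$. By (A.2), some constraint $\zeta_S\le\rho$ fails with probability at most $\sum_{j\ge1}e^{-j\sqrt L}\to0$. So $\tilde\Lambda=N^{-1}\sum_S\Lambda_S1_{\Gamma_S}$ satisfies
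$$\mathbf E_0\tilde\Lambda\to\Phi(-y-\eta),\qquad\mathbf E_0\tilde\Lambda^2=\sum_S\frac1N\mathbf E_0[\Lambda_{S_0}\Lambda_S;\Gamma_{S_0}\cap\Gamma_S].$$
We claim that the variance of $\tilde\Lambda$ tends to zero.

*Terms with $z\ge3/4$.* Those with no shared line total at most $(\mathbf E_0\tilde\Lambda)^2$, by independence. Each of the others is at most $e^{\theta^2q}/N$. Here $q\le i/(8k)$, so $\theta^2q\le2Li/3$ for large $n$. By (A.3) and (D.1), these terms total $o(1)$.

*Terms with $z<3/4$.* We have $e^{\theta b-\theta^2/2}/N=e^{-y^2/2-\theta\eta}$, and $X_S\le b$ on $\Gamma_S$. For any $t\in[0,\theta]$, the term indexed by $S$ is therefore at most
$$e^{-\theta\eta}\,\mathbf E_1[e^{t(X_S-b)};\Gamma_{S_0}]. \tag{D.2}$$

For $S=S_0$, and for shells with $u>\gamma L$, take $t=0$. Such a shell has $j\le2eke^{-\gamma L}$ and $u\le\log(2ek)\le L$. By (A.2) and (D.1), it has at most $e^{o(\tau)}$ members.

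For shells with $u\le\gamma L$, we have, uniformly,
$$b\sqrt d\ge\sqrt{2jL}\,\big(\sqrt{2-z}-o(1)\big),\qquad\rho=\sqrt{2jL}\,\big(\sqrt{u/L}+o(1)\big).$$
Hence $\lambda=b\sqrt d-\rho$ satisfies $\lambda\ge\rho$ for large $n$. Take $t=\lambda/\sqrt d$, which is admissible because $t\le b-\rho\le\theta$ for large $n$. On $\Gamma_{S_0}$ we have $X_S-b\le\sqrt d\,(\zeta_S+Y_S-b\sqrt d)$. Also
$$\mathbf E_1[e^{\lambda\zeta_S};\zeta_S\le\rho]\le e^{(\lambda-\rho)\rho}\,\mathbf E_1e^{\rho\zeta_S}\le e^{\lambda\rho-\rho^2/2}.$$
The expectation in (D.2) is thus at most
$$\exp\big(-\lambda b\sqrt d+\lambda^2/2+\lambda\rho-\rho^2/2\big)=e^{-(\lambda^2+\rho^2)/2}.$$
By (A.2), the sum of these bounds over the shell is at most
$$\exp\Big(jL\big[z-1+\sqrt{8u/L}+o(1)\big]\Big).$$
If $u\le\sqrt L$, the bracket is at most $-1/4+o(1)$. Otherwise $z=o(1)$, and the bracket is at most $-1+\sqrt{8\gamma}+o(1)<0$. In either case the sum is at most one.

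The terms with $z<3/4$ therefore total at most $(2k+1)e^{-\theta\eta+o(\tau)}\to0$. This proves the claim.

For any test $\psi$ with $\mathbf E_0\psi\le\alpha$, the average type II error is now at least
$$\mathbf E_0[(1-\psi)\tilde\Lambda]\ge(1-\alpha)\Phi(-y-\eta)-o(1).$$
Letting $\eta\downarrow0$ gives
$$\limsup_n\Pi^*(\tau+y)\le\alpha+(1-\alpha)\Phi(y). \tag{D.3}$$
The function $\Pi^*$ is nondecreasing. Indeed, replacing $X$ by $sX+\sqrt{1-s^2}Z'$, with $0\le s\le1$ and independent noise $Z'$, lowers the signal and preserves the null law. The right side of (D.3) is continuous, with limits $\alpha$ and $1$. So the bound holds uniformly in $y$.

**Step 2: the center.** Let $k=o(n)$ and $\theta=\tau$. A far $S$ has $q\le\sqrt\epsilon\,i/(2k)$, so $\tau^2q\le2Li/3$ for large $n$. A Chernoff bound with parameter $\tau$, together with (A.3), gives
$$\mathbf{Pr}(A(\tau)>\tau+y)\le\frac{e^{-\tau y}}N\sum_{S\text{ far}}e^{\tau^2q}\le\exp(-\tau y+2ke^{-L/3}).$$
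Hence
$$A(\tau)\le\tau+\sqrt k\,e^{-L/3}+o_P(1). \tag{D.4}$$
By Appendix C, $\mathbf{Pr}(T>A(\tau))=\Phi(\tau-\theta_{n,k})+o(1)$.

Suppose $k\le n^{1/5-c}$. Then (D.4) and $T\ge\tau+Z_{S_0}$ give $\Phi(\tau-\theta_{n,k})\ge1/2-o(1)$. Theorem 2.2 and (D.3) at $y=0$ give the reverse inequality. So $\theta_{n,k}=\tau+o(1)$, and the uniform form of (D.3) proves optimality.

Suppose $k\ge n^{1/5+c}$. Use (A.4) with $b=\frac32\sqrt L$. Since $\mu\sqrt k=(2+o(1))\sqrt L$, both binomials have mean $ke^{-L/8+o(L)}$. With probability tending to one,
$$T\ge\tau+Z_{S_0}+\sqrt k\,e^{-L/8+o(L)}.$$
The last term tends to infinity and dominates $\sqrt k\,e^{-L/3}$. By (D.4), $\mathbf{Pr}(T>A(\tau))\to1$, so $\tau-\theta_{n,k}\to\infty$. ∎

### E Proof of Theorem 4.1

Here $\hat S$, $T$, $\nu$ and $W$ refer to the row/column sum rule. Bounds on random quantities hold with probability tending to one. Put $b_0=\sqrt{2(1-\beta)}$ and $g_*=\min\{\beta,1/4,(1-\beta)/2\}$, so that $C_*=b_0-\sqrt{2g_*}$.

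*The signal.* First let $C<b_0$, and put $g=(b_0-C)^2/2$. Measure row sums of $X$ in units of $\sqrt{n\log n}$. For fixed $b>C$, the numbers of unplanted and planted rows above $b$ are binomial, with means $n^{1-b^2/2+o(1)}$ and $n^{\beta-(b-C)^2/2+o(1)}$. The $k$-th largest row sum is therefore $b_0+o_P(1)$.

It follows that at most $n^{\beta-g+o(1)}$ planted rows are selected. If $g<\beta$, at least $n^{\beta-g-o(1)}$ are selected. The same holds for columns. Thus
$$\nu\le n^{1/2-2g+o(1)},$$
with a matching lower bound if $g<\beta$. If $g>\beta$, then $\nu=0$.

*The noise.* Subtracting row and column means from $Z$, and adding back the grand mean, leaves a residual that is independent of all line sums, and hence of $\hat S$. The residual's score on any fixed submatrix has variance at most one. The grand mean contributes $O_P(k/n)$. Therefore
$$W=\frac1n\sum_{\ell\text{ a selected line}}(\text{sum of }Z\text{ along }\ell)+O_P(1).$$
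Every line sum of $Z$ is $O(\sqrt{n\log n})$, so $|W|=O_P(1+k\sqrt{\log n/n})$ for every $C$. If $C<b_0$, each selected line has noise sum at least $(b_0-C-o(1))\sqrt{n\log n}$. In that case
$$W\ge(b_0-C)k\sqrt{\log n/n}-O_P(1).$$

*Above the threshold.* Let $C>C_*$. For fixed $Z$, $\nu$ is nondecreasing in $C$. Comparing with a constant in $(C_*,\min(C,b_0))$ gives $\nu\ge n^{1/2-2g-o(1)}$ for some $g<g_*$. Since $1/2-2g>\max(0,\beta-1/2)$, we have $\nu/(1+|W|)\to\infty$. By Lemma 2.1(b), the power tends to one.

*Below the threshold.* Let $C<C_*$, so that $g>g_*$. If $g>\min(\beta,1/4)$, then $\nu\to0$ and Lemma 2.1(c) applies. Otherwise $(1-\beta)/2<g\le1/4$, which forces $\beta>1/2$. Then $W\to\infty$ and $\nu/W\to0$, and Lemma 2.1(b) applies. In both cases the power tends to $\alpha$. ∎
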